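# When a Growing Content Platform Goes Back to Renting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual-mode platform model of Iyengar, Ma and Sethuraman, each content family is either bought, at a cost set by its peak consumption, or rented, at a cost set by its total consumption. Their threshold rule moves each family from renting to buying once as the market grows. We ask whether a platform should ever move a family back, how often, and what it loses by refusing to.

With one user type, $n+1$ families and no display limit, the unique optimal buy set can count in binary through $2^n$ sets. The single-type problem is also NP-hard. We then allow at most $r$ reversals per family. The benchmark chooses contracts freely, pays $a$ times the content prices, and uses policies whose peak-to-mean consumption ratio is at most $H$. The smallest markup $a$ that can be matched in every instance, at every market size, is $\Theta(\sqrt{H/\log H})$ for $r=0$ and $\Theta(H^{1/(2r+2)})$ for every $r\ge1$, with absolute constants. The original rule needs markup $\max\{2,H/2\}$, and moving its threshold gives $\sqrt H$. The schedules attaining the optimal orders are built from solutions of fixed-size problems, and we do not claim to compute them in polynomial time.

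## 1 Introduction

A content platform signs contracts at one size and lives with them at another. Iyengar, Ma and Sethuraman [1] study the problem at a fixed size. Their platform designs an ad-supported feed and a subscription feed for each user type, and it either buys or rents each content family. They prove that this problem is NP-hard. They also propose an asymptotically optimal heuristic that buys a family once the market is at least twice its buy-to-rent price ratio. Under that heuristic, growth only ever adds to the buy set.

There is a reason to expect the optimum to behave likewise. A purchase is shared by all users, so a larger market makes it cheaper per head. Indeed, adding the optimality inequalities at two market sizes shows that total spending on purchases never falls.

Individual families need not follow the total. A purchase must be large enough for the family's heaviest consumers, however few they are. Growth can make it worthwhile to court a small audience with heavy consumption, and the platform may then prefer to rent something it used to own. We call such a move a *reversal*. This paper determines how much reversals are worth.

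### 1.1 Contributions

1. **Exponentially many reversals with one user type (Theorem 3.1).** Without a display limit, exact optimality can require reversing one family $2^{n-1}-1$ times in a catalog of $n+1$ families. The same construction proves NP-hardness for one type. The reduction in [1] has display size one but an unbounded number of types.

2. **The best threshold (Proposition 4.1).** Against policies with peak-to-mean ratio at most $H$, we find the exact worst-case markup of each threshold rule. The best threshold is $\sqrt H$, so the value 2 used in [1] is best exactly when $H=4$.

3. **The price of never going back (Theorem 4.2).** Against the same benchmark, nested schedules tailored to the instance need markup $\Theta(\sqrt{H/\log H})$. Below that order, every nested schedule can lose almost all of the benchmark profit, even with two user types.

4. **The value of each reversal (Theorem 4.3).** With $r\ge1$ reversals per family, the markup is $\Theta(H^{1/(2r+2)})$. Thus $\Theta(\log H)$ reversals are necessary and sufficient for any fixed markup above one, however large the catalog.

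### 1.2 Structure of the paper

Section 2 reviews earlier work. Section 3 gives the model and the single-type result. Section 4 states the bounds on schedules, Section 5 illustrates them, and Section 6 concludes. The algorithms and proofs are in the appendices.

## 2 Related work

**Dual-mode procurement.** The model and the threshold rule come from [1], the closest earlier work. Its guarantee is additive and concerns one market size at a time. It does not assert that optimal buy sets are nested. We know of no earlier study of how they vary with size.

**Parametric optimization.** Optimal sets are nested under lattice conditions [2], as in monotone parametric minimum cut [3]. Without such structure, exponentially many breakpoints occur in integer and network programs [4] and in combinatorial contracts [5]. Binary weights under a strictly concave function are a familiar source of such examples. Our single-type objective has the form of logit assortment planning with fixed product costs, which is known to be NP-hard (see [6] and its references). The model of [1] has no fixed charges. Our contribution is to show that sharing a purchase between two modes creates one.

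**Incremental solutions and recourse.** Nested solutions lose only a constant factor for $k$-median and several related problems [7, 8]. Those arguments exploit the fact that enlarging a solution does not hurt service. Here, adding a family to the buy set removes the option of renting it. We borrow the standard device of solving a parametric problem on a geometric grid [9, 10]. Trading solution quality against the number of changes is a theme of online recourse [11]. Unlike that literature and ski rental [12], our platform knows the whole instance in advance.

## 3 Model

**Users and feeds.** We use the model of [1], with profit divided by the market size $N$. Type $j$ has share $\lambda_j$, where $\sum_j\lambda_j=1$. It has attraction $\alpha_{j\ell}\ge0$ and utility $u_{j\ell}$ for family $\ell$, with $u_{j\ell}>0$ whenever $\alpha_{j\ell}>0$.

A *feed* is a distribution over assortments $A$ of at most $\kappa$ families. It induces flows, clicks and utility

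$$
f_\ell=\mathbb E\left[\frac{\alpha_{j\ell}\mathbf 1\{\ell\in A\}}{1+\sum_{i\in A}\alpha_{ji}}\right],\qquad x=\sum_\ell f_\ell,\qquad U=\sum_\ell u_{j\ell}f_\ell .
$$

A *policy* $y$ gives every type an ad feed and a subscription feed.

**Mode choice and revenue.** The price $p$ and ad load $\sigma$ are fixed. A user's ad tolerance $\chi>0$ has a type-specific bounded density. She takes the ad feed if

$$
U^{\rm ad}-\sigma x^{\rm ad}/\chi>(U^{\rm sub}-p)_+ .
$$

Otherwise she subscribes if $U^{\rm sub}\ge p$, and leaves if not. Let $P_j^{\rm ad}$ and $P_j^{\rm sub}$ be the resulting probabilities. With ad revenue $\rho$ per click,

$$
\operatorname{Rev}(y)=\sum_j\lambda_j\big(\rho x_j^{\rm ad}P_j^{\rm ad}+pP_j^{\rm sub}\big).
$$

**Procurement.** The peak flow $z_\ell$ is the largest flow into $\ell$ over all feeds. The mean flow is

$$
m_\ell=\sum_j\lambda_j\big(P_j^{\rm ad}f_{j\ell}^{\rm ad}+P_j^{\rm sub}f_{j\ell}^{\rm sub}\big)\le z_\ell .
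$$

The two contracts cost $\operatorname{buy}_\ell(N)=\eta_\ell z_\ell/N$ and $\operatorname{rent}_\ell=\gamma_\ell m_\ell$ per head. The value of a buy set $S$ is

$$
\Pi_N(S)=\sup_y\Big\{\operatorname{Rev}(y)-\sum_{\ell\in S}\operatorname{buy}_\ell(N)-\sum_{\ell\notin S}\operatorname{rent}_\ell\Big\}.
$$

A family with $\eta_\ell\gamma_\ell=0$ is *free*. It stays on a zero-cost contract, and our schedules ignore it. Every other family has a *position* $t_\ell(N)=N\gamma_\ell/\eta_\ell$.

**The benchmark.** Fix $H\ge2$. Let $\mathcal Y_H$ be the set of policies with $z_\ell\le Hm_\ell$ for all $\ell$. It contains every policy in which each feed with positive clicks is chosen by at least $1/H$ of the market. For a subscription-only platform with $J\ge2$ equal segments, taking $H=J$ therefore loses nothing. For $y\in\mathcal Y_H$,

$$
\operatorname{rent}_\ell\le t_\ell(N)\operatorname{buy}_\ell(N),\qquad
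\operatorname{buy}_\ell(N)\le\frac{H}{t_\ell(N)}\operatorname{rent}_\ell. \tag{1}
$$

For a *markup* $a\ge1$, define

$$
B_N^a=\sup_{y\in\mathcal Y_H}\Big\{\operatorname{Rev}(y)-a\sum_\ell\min\{\operatorname{buy}_\ell(N),\operatorname{rent}_\ell\}\Big\}.
$$

This benchmark is nondecreasing in $N$ and nonincreasing in $a$.

**Schedules.** A *schedule* assigns a buy set $S_N$ to every $N>0$. It is *$a$-competitive* if $\Pi_N(S_N)\ge B_N^a$ for all $N$.

A family is reversed at least $r$ times if there are sizes $N_1<N_1'<\dots<N_r<N_r'$ such that it is bought at every $N_i$ and rented at every $N_i'$. A schedule with no reversals is *nested*. Only contracts are constrained: feeds and purchased quantities are re-optimized at each size.

Let $a_r(H)$ be the infimum of the markups $a$ for which every instance has an $a$-competitive schedule with at most $r$ reversals per family. Our first result shows that no fixed $r$ gives exact optimality.

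**Theorem 3.1.** *Consider instances with one user type, uniform ad tolerance and no display limit.*

1. *For each $n\ge1$, there is an instance with families $0,\dots,n$ and sizes $4=N_0<\dots<N_{2^n-1}=5$ with the following property. At size $N_i$, the unique optimal buy set is the set $S\subseteq\{1,\dots,n\}$ with $\sum_{\ell\in S}2^{\ell-1}=i$. Families $1,\dots,n$ have identical prices, and optimal policies can be chosen in $\mathcal Y_2$.*
2. *Deciding whether the optimal profit at a given size reaches a given rational target is NP-hard.*

The proof is in Appendix B. The reduction is from Partition, so it establishes weak NP-hardness.

## 4 Our approach

By (1), renting is safe at positions up to 1, and buying is safe from position $H$ onward. In between, the better contract depends on who consumes the family. The simplest response is to switch at a fixed position.

**Proposition 4.1.** *For $\tau\in[1,H]$, the rule that buys $\ell$ exactly when $t_\ell(N)\ge\tau$ is $\max\{\tau,H/\tau\}$-competitive. No smaller markup holds for this rule on all instances.*

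The rule of [1] has $\tau=2$. Taking $\tau=\sqrt H$ reduces its markup from $\max\{2,H/2\}$ to $\sqrt H$.

A tailored schedule can do better by using a policy early. A policy that attains the benchmark at size $T$ remains good enough down to size $T/a$, because the markup pays for its purchases. The platform thus has about $\log a$ scales at which to adopt it. At one of them, the families it wants to rent conflict only mildly with earlier purchases.

**Theorem 4.2.** *Let $a\ge2$.*

1. *If $a(a-1)\lfloor\log_2a\rfloor\ge2H$, every instance has a nested $a$-competitive schedule.*
2. *If $32a^2\lceil\log_2 4a\rceil\le H$, then for every $\varepsilon\in(0,1)$ there is an instance with two types in which every nested schedule has $\Pi_N(S_N)<\varepsilon B_N^a$ at some size $N$.*

*Consequently, $a_0(H)=\Theta(\sqrt{H/\log H})$.*

Full knowledge of the instance therefore improves on the best threshold by only a factor of order $\sqrt{\log H}$ in the worst case. Permission to reverse is worth much more.

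**Theorem 4.3.** *For every $H\ge2$ and integer $r\ge1$,*

$$
\frac1{128}H^{1/(2r+2)}\le a_r(H)\le H^{1/(2r+2)}.
$$

In particular, markup $1+\varepsilon$ needs at most $\lceil\ln H/(2\ln(1+\varepsilon))\rceil$ reversals per family, and any fixed markup needs $\Omega(\log H)$ in the worst case. Both lower bounds use uniform ad tolerances and $O(\log H)$ types, families and display slots.

The constructions also show why the logarithm appears only for $r=0$. To defeat a nested schedule, one small audience must conflict with every possible adoption date, so its rental bill is spread over about $\log H$ families. For $r\ge1$, these conflicts can be assigned to successive audiences, each of which needs at most two of the contested families.

## 5 Numerical illustration

The table evaluates the guarantees above. It involves no new experiments.

| $H$ | Rule of [1] | Threshold $\sqrt H$ | One reversal | Two reversals |
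|---:|---:|---:|---:|---:|
| 4 | 2 | 2 | 1.41 | 1.26 |
| 100 | 50 | 10 | 3.16 | 2.15 |
| 10,000 | 5,000 | 100 | 10 | 4.64 |

The experiments in [1] have five equal segments. In the policy reported there for the smallest market, family 3 has the largest peak-to-mean ratio. Its peak flow is about $0.58$ and its mean flow is about $0.093$, a ratio near $6.3$. The corresponding best threshold is about $2.5$, close to 2. This is consistent with the rule's good performance there.

## 6 Conclusion

Growth never reduces total spending on owned content, but it can change which families are owned exponentially often. Against policies with peak-to-mean ratio at most $H$, most of these changes are dispensable. Forbidding all reversals costs a markup of order $\sqrt{H/\log H}$, and allowing one reduces it to order $H^{1/4}$.

Two questions remain. Our upper bounds let purchased quantities fall, and we have not determined the markup when they too must be nondecreasing. We also do not know the exact rate at which $a_r(H)$ tends to one for fixed $H$.

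## Appendix A. Scheduling algorithms

A policy *favors buying* $\ell$ at $T$ if $\operatorname{buy}_\ell(T)\le\operatorname{rent}_\ell$. Otherwise it *favors renting*.

**Algorithm Blocks** (for $1<a\le H$). For each integer $k$, let $y_k$ attain the benchmark at size $a^k$. On $(a^{k-1},a^k]$, buy $\ell$ exactly when at least one of the following holds:

- (i) $t_\ell(a^{k-1})\ge H/a$;
- (ii) $t_\ell(a^k)>a$, and $y_k$ favors buying $\ell$ at $a^k$.

**Algorithm Backward** (for $a\ge2$). Let $q=\lfloor\log_2a\rfloor$. Start from a power of two $T$ at which every position is at least $H$, and buy everything above $T$. Then repeat:

1. Let $y$ attain $B_T^a$. Let $E$ be the set of families it favors renting at $T$.
2. Choose $T'\in\{T/2,T/4,\dots,T/2^q\}$ to minimize
$$
\Phi(T')=\sum_{\ell\in E:\ t_\ell(T')>a}\frac{H}{t_\ell(T')}\operatorname{rent}_\ell .
$$
3. On $(T',T]$, buy $\{\ell:t_\ell(T')>a\}\cup\{\ell\notin E:t_\ell(T)>a\}$.
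4. Replace $T$ by $T'$.

If a supremum is not attained, use a policy within $\varepsilon$ of it. In both algorithms, switches lie on a fixed geometric grid, families are rented at positions up to 1, and everything is bought beyond a fixed size. Only finitely many schedules can result, so one of them works for arbitrarily small $\varepsilon$. We may therefore argue as if the suprema were attained.

## Appendix B. Proof of Theorem 3.1

**Construction.** Take one type and families $0,\dots,n$, with $\kappa=n+1$. Every utility is 20. Set

$$
\sigma=\rho=20,\qquad p=15,\qquad \chi\sim\operatorname{Unif}[1/2,3/2].
$$

Family 0 has $(\alpha_0,\eta_0,\gamma_0)=(2,1000,21)$. The others have $(\eta_\ell,\gamma_\ell)=(60,16)$ and positive attractions summing to one. Let $N\in[4,5]$. For a buy set $S$, write

$$
s=\sum_{\ell\ge1,\ \ell\notin S}\alpha_\ell .
$$

The full assortment has flows $\alpha_\ell/4$ and utility exactly 15. Every other assortment has lower utility. Hence a subscription feed attracts users only if it always shows the full assortment, and it leaves them no surplus. Any ad feed with positive clicks is then chosen exactly when $\chi>1$, which has probability $1/2$. Feeds that nobody chooses may be emptied.

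Buying family 0 for subscribers costs at least 100, which exceeds all possible revenue. Showing it in the ad feed otherwise loses money under either contract. We therefore take it to be rented whenever there are subscribers.

**Both modes in use.** Subscribers contribute $15/2-21/4-2s$ before purchase costs. Among families $1,\dots,n$, let $X$ and $Y$ be the total ad flows into bought and rented families.

Each flow is at most $\alpha_\ell$ times the no-click probability. Thus $Y\le s(1-X-Y)$. A unit of $X$ earns 10 before purchase costs, and a unit of $Y$ earns 2 after rent. Profit is therefore at most

$$
\frac94-2s+10X+\frac{2s(1-X)}{1+s}-\frac{60}{N}\max\Big\{X,\frac{1-s}{4}\Big\}.
$$

This expression increases in $X$ up to $(1-s)/4$. It decreases afterward, because $60/N\ge12$. Its maximum is

$$
g_N(s)=\frac{23}{4}-\frac{15}{N}-\Big(4-\frac{15}{N}\Big)s-\frac1{1+s}.
$$

The bound is attained by the ad feed that shows $\{1,\dots,n\}$ with probability $1/2$, and its rented members otherwise. Each feed serves half the market, so this policy lies in $\mathcal Y_2$.

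**One mode in use.** With subscriptions alone, profit is at most

$$
\frac92-\frac{15}{N}(1-s)-4s\le\frac92-\frac{15}{N}<g_N(0).
$$

With ads alone, flows into bought families lose money. Profit is then at most $2s/(1+s)\le1<5/4=g_N(1)$.

It follows that $S$ is optimal exactly when $0\notin S$ and its weight $s$ maximizes $g_N$ among subset sums.

**The counter.** The function $g_N$ is strictly concave. Its unique maximizer on $[0,1]$ is $s$ when

$$
N=\frac{15}{4-(1+s)^{-2}} .
$$

This size rises from 4 to 5 as $s$ falls from 1 to 0. Take $\alpha_\ell=2^{\ell-1}/(2^n-1)$. The subset sums are distinct, and the set encoding $i$ has $s=1-i/(2^n-1)$. This proves part 1.

**Hardness.** Given positive integers $w_1,\dots,w_n$, put $\alpha_\ell=w_\ell/\sum_iw_i$ and $N=135/32$. The unique maximizer of $g_N$ is $1/2$, with value $47/36$. That profit is attainable exactly when the integers can be split into two equal sums. ∎

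## Appendix C. Proofs of Proposition 4.1 and Theorems 4.2 and 4.3

### C.1 A preliminary lemma

The lower bounds use three ingredients.

- A *contested family* has $\gamma_\ell=1$ and a prescribed $\eta_\ell>0$.
- An *ad type* has a share $s\ge1/H$ and at most one *offer* on each contested family. An offer has a size $d>0$ and a *value* $sd$.
- A *niche* is a type of share $1/H$. It has a *bundle* of contested families, a size $D>0$, a *prize* $v>0$ and a *gate* $G>0$.

We require the leftover share of the market to be zero or at least $1/H$.

**Lemma C.1.** *Such data can be realized by an instance with uniform ad tolerances. After subtracting a constant $Z$ from revenue and rescaling money and flows by a common factor, the following hold.*

1. *Under any policy, revenue is at most the sum of $sf$ over offers plus the sum of $v$ over subscribing niches. Here $f\le17d/16$ is a flow into the offer's family, consumed by its whole type.*
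2. *A subscribing niche consumes flow $D$ of every family in its bundle. It also needs a private family, which costs at least $vG/N$ if bought and at least $v$ if rented.*
3. *For any set of offers, some policy in $\mathcal Y_H$ delivers $f=d$ on exactly those offers and earns their total value. For any niche, some policy in $\mathcal Y_H$ earns its prize with exactly the flows and private costs in item 2. These policies use no other costly content.*

*If there is one niche and no leftover share, one can take $Z=0$.*

*Proof.* Multiply all sizes and prizes by a sufficiently small constant. Set $\rho=\sigma=1$. Give each niche a private family with $\eta=vG/D$ and $\gamma=Hv/D$. Let $\kappa$ be the number of contested and private families. All attractions not specified below are zero. The price $p$ is chosen at the end.

*Ad types.* Let $\bar d\le1/17$ be the sum of the type's offer sizes. Give an offer's family attraction $d/(1-\bar d)$ and utility $p$. Every feed then has utility below $p$, and the flow is at most $d/(1-\bar d)\le17d/16$. To deliver the exact sizes on a subset $A$, show $A$ with probability $(1-\bar d)(1+\sum_{\ell\in A}\alpha_\ell)\le1$, and show nothing otherwise.

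*Niches.* Add the private family to the bundle, and let $\bar D<1$ be $D$ times the size of the enlarged bundle. Give each member attraction $D/(1-\bar D)$ and utility $p/\bar D$. Showing all of them gives flows $D$ and utility $p$.

Any free family that attracts the niche will have utility $p/2$. The sign of $U(A)-p$ is that of $\sum_{\ell\in A}\alpha_\ell(u_\ell-p)-p$. Hence, up to families of zero attraction, only the enlarged bundle reaches utility $p$. This gives item 2.

*Tolerances.* No subscription leaves a surplus. For each type, the cutoff $x/U$ of any ad feed with positive clicks lies in a fixed compact subinterval of $(0,\infty)$. A uniform tolerance above this interval makes the whole type take any such feed. One below it makes nobody do so. Use high tolerance for ad types.

*Prizes.* With one niche and no leftover share, give the niche low tolerance and set $p=Hv$. Then $Z=0$.

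Otherwise set $p=1/2$, give niches high tolerance, and add $\kappa$ free families. For each niche, give these equal attractions such that showing all of them produces $p-Hv$ clicks. At a small enough scale, they are the niche's $\kappa$ most attractive families. Its best ad revenue is therefore $p/H-v$, obtained at no cost, and subscribing adds exactly $v$. Assign any leftover share to a high-tolerance type that likes only one free family, with utility $p$. Let $Z$ be the total of these free revenues.

In the policies of item 3, each feed with positive clicks is chosen by an entire type of share at least $1/H$. They therefore lie in $\mathcal Y_H$. ∎

### C.2 Proof of Proposition 4.1

By (1), a rented family costs at most $\tau$ times its cheaper contract, and a bought family costs at most $H/\tau$ times its cheaper contract. This proves the guarantee.

For tightness, set $\rho=0$. Take a type of share $s$ that subscribes only if one particular family is always shown. Let any remaining users like only free content. Make $p$, and the family's utility with it, large enough that serving this type is worthwhile.

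For $s=1$, the rule's cost ratio approaches $\tau$ as the position increases to $\tau$. For $s=1/H$, the ratio at position $\tau$ is $H/\tau$. ∎

### C.3 Proof of Theorem 4.2

**Part 1.** Run Backward. Its buy set on $(T',T]$ contains $\{\ell:t_\ell(T')>a\}$ and is contained in $\{\ell:t_\ell(T)>a\}$. The schedule is therefore nested. Above the starting size, (1) shows that buying is the cheaper contract for every benchmark policy.

Fix $N\in(T',T]$ and use that block's policy $y$. A family outside $E$ costs at most $a\operatorname{buy}_\ell(T)$. If it is bought, this follows from $N\ge T/a$. If it is rented, then $t_\ell(T)\le a$ and (1) applies.

By (1), the families in $E$ together cost at most $\sum_{\ell\in E}\operatorname{rent}_\ell+\Phi(T')$. For a fixed family, the candidate positions form a geometric sequence of ratio two. The reciprocals of those exceeding $a$ sum to less than $2/a$. Averaging over the $q$ candidates gives

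$$
\Phi(T')\le\frac{2H}{aq}\sum_{\ell\in E}\operatorname{rent}_\ell\le(a-1)\sum_{\ell\in E}\operatorname{rent}_\ell .
$$

So $y$ costs at most $a$ times its cheapest cost at $T$. Hence $\Pi_N(S_N)\ge B_T^a\ge B_N^a$.

**Part 2.** Put $n=\lceil\log_2 4a\rceil$ and $K=1+5/\varepsilon$. Apply Lemma C.1, with $Z=0$, to the following data:

- contested families $\ell=0,\dots,n-1$, with $\eta_\ell=2^\ell/(4a)$;
- one ad type of share $1-1/H$, with an offer of size $K^\ell$ on each family $\ell$;
- one niche whose bundle contains all $n$ families, with gate 1, a prize $v$ satisfying $\varepsilon v/2>\frac{17}{16}\sum_\ell K^\ell$, and size $D=Hv/(4an)$.

At size $2^\ell$, the benchmark can buy family $\ell$ for its offer. At size $2^n\ge4a$, it can rent the niche's bundle and buy its private family. Thus

$$
B^a_{2^\ell}\ge\tfrac12K^\ell-\tfrac14K^\ell=\tfrac14K^\ell\quad(\ell<n),\qquad
B^a_{2^n}\ge v-\tfrac v4-\tfrac v4=\tfrac v2. \tag{2}
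$$

Call the niche *blocked* at $N$ if $N=1$ or if $S_N$ contains a contested family at position at most $8a$. In the first case, its private family costs at least $v$. In the second, that contested family costs at least $D/(8a)\ge v$ when the niche subscribes. Revenue from an offer on a rented family is cancelled by its rent. So whenever the niche is blocked,

$$
\Pi_N(S_N)\le\frac{17}{16}\sum_{\text{contested }i\in S_N}K^i. \tag{3}
$$

Suppose a nested schedule always earns at least $\varepsilon B_N^a$. The niche is blocked at size $2^0$. Assume it is blocked at $2^\ell$, where $\ell<n$. Since

$$
\frac{17}{16}\sum_{i<\ell}K^i<\frac{\varepsilon}{4}K^\ell,
$$

(2) and (3) force the schedule to own some contested family $i\ge\ell$. It still owns that family at size $2^{\ell+1}$, where the position is at most $8a$. The niche is therefore blocked there too.

By induction it is blocked at $2^n$. This contradicts (2), (3) and the choice of $v$. ∎

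### C.4 Proof of Theorem 4.3

**Upper bound.** Run Blocks with $a=H^{1/(2r+2)}$, and use $y_k$ at $N\in(a^{k-1},a^k]$.

A bought family costs at most $a\operatorname{buy}_\ell(a^k)$. It also costs at most $a\operatorname{rent}_\ell$, by (1) in case (i) and because buying is favored in case (ii). A rented family either has renting favored or has $t_\ell(a^k)\le a$, in which case (1) applies. Each family thus costs at most $a$ times its cheaper contract at $a^k$. Hence $\Pi_N(S_N)\ge B^a_{a^k}\ge B_N^a$.

Suppose $\ell$ is reversed at the grid point $a^k$. Condition (i) fails after that point, and therefore also before it. So (ii) holds before it, and

$$
a<t_\ell(a^k)<H/a .
$$

Consecutive reversals are at least two grid steps apart. Thus $r+1$ reversals would give $a^{2r}<H/a^2$, contrary to the choice of $a$.

**Lower bound.** Let $Q=2^k$ be the largest power of two with $Q^{2r+2}\le H$. If $Q<64$, the claim follows from $a_r(H)\ge1$. Otherwise it suffices to rule out $a=Q/64$.

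*Step 1: construction.* There are rounds $h=0,\dots,kr$ and contested families $b=0,\dots,k-1$. Define

$$
M_h=Q^{2h},\qquad V_h=100^h,\qquad T_b=2^bM_{br}\ \ (0\le b\le k),\qquad \eta_b=T_b/Q .
$$

Family $b$ takes part in rounds $br,\dots,(b+1)r$. In round $br$, it has an *opening offer* of value $V_{br}/2$, due at size $T_b$. In each of its later rounds $h$, it has a *repeat offer* of value $V_h$, due at size $M_h$.

An offer on $b$ due at $T$ belongs to an ad type of share $T_b/(4T)$. The opening offers all have share $1/4$, and we put them on one type. Each repeat offer has its own type.

Round $h$ also has a niche. Its bundle consists of the one or two families taking part in that round. Its prize is $4V_h$, its gate is $M_h$, and its size is $D_h=32HV_h/Q$.

Every ad share is at least $1/(4Q^{2r})\ge1/H$. The repeat shares total at most $Q/(4(Q^2-1))<1/4$. The niche shares total $(kr+1)/H\le1/4$. So Lemma C.1 applies, and we measure profit in its units.

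*Step 2: the benchmark.* From its due size onward, an offer's marked-up purchase cost is at most $1/16$ of its value. The benchmark therefore earns at least $15/16$ of the value of any set of offers that are due.

At size $QM_h$, it can instead serve niche $h$. The marked-up rent is at most $2aD_h/H=V_h$, and the marked-up private purchase costs $V_h/16$. Hence

$$
B^a_{QM_h}>2V_h. \tag{4}
$$

*Step 3: the schedule.* Let $N\in[M_h,QM_h]$. Call niche $h$ *blocked* if $N=M_h$, or if $S_N$ contains a family $b$ of its bundle with $N\le T_{b+1}$. Let $W$ be the total value of round-$h$ offers on families in $S_N$. We claim that, when niche $h$ is blocked,

$$
\Pi_N(S_N)\le\frac{V_h}{16}+\frac{17}{16}W. \tag{5}
$$

We account for each source of revenue.

- Earlier rounds yield at most $6\sum_{i<h}V_i<V_h/16$.
- Revenue from offers on rented families is cancelled by rent.
- Each later niche has a gate above $N$, so its private family costs at least its prize.
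- Later offers on a bought family $b$ are due at sizes at least $QN$, and successive due sizes at least double. Their shares sum to at most $T_b/(2QN)=\eta_b/(2N)$. Half of the family's purchase cost cancels their revenue.
- If $N=M_h$, niche $h$'s private family cancels its prize. If instead it is blocked by $b$ and subscribes, the other half of $b$'s purchase cost is at least
$$
\frac{\eta_bD_h}{2T_{b+1}}=\frac{8HV_h}{Q^{2r+2}}\ge8V_h,
$$
which again cancels the prize.

Only round-$h$ offers on bought families remain. This proves (5).

*Step 4: forced decisions.* Every $a$-competitive schedule has three properties.

- **(F1)** At $M_h$, it owns the family with a repeat offer in round $h$, if there is one. Otherwise (5) gives at most $19V_h/32$, while the benchmark is at least $30V_h/32$.
- **(F2)** If $b<k$ and niche $br$ is blocked at $T_b$, it owns $b$ at $T_b$. To see this, write $V=V_{br}$. For $b\ge1$, both offers of the round are due. The benchmark is then at least $45V/32$, while renting $b$ gives at most $36V/32$. For $b=0$, the two figures are $15V/32$ and $2V/32$.
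- **(F3)** Niche $h$ is not blocked at $QM_h$. Otherwise (5) gives at most $53V_h/32$, contradicting (4).

*Step 5: induction.* Suppose such a schedule has at most $r$ reversals per family. We show that niche $br$ is blocked at $T_b$ for every $b=0,\dots,k$. This holds for $b=0$, because $T_0=M_0$.

Assume it holds for some $b<k$. By (F2), family $b$ is owned at $T_b<QM_{br}$. For each $h=br,\dots,(b+1)r-1$, we have $QM_h\le T_{b+1}$. So (F3) forces $b$ to be rented at $QM_h$, and (F1) forces it to be owned again at $M_{h+1}$.

These moves use all $r$ of its reversals. Family $b$ must therefore still be owned at $T_{b+1}$, where it blocks niche $(b+1)r$. This completes the induction.

Finally, $T_k=QM_{kr}$. Niche $kr$ is blocked at that size, contradicting (F3). ∎
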